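# Max-Sliced Losses with Finite Shots: An Exponential Lower Bound for Half-Weight Pauli Tomography of Random Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kajisa proposed to reconstruct a pure state of $2N$ qubits from Pauli readouts of $N$ qubits by minimizing the largest total-variation error over all settings. With exact data the minimizer is almost always the truth. We show that this guarantee extends to finite data only at an exponential price. For a Haar-random truth and $o(2^N/N^6)$ shots per setting, the global minimizer, with ties broken by any fixed order, has fidelity tending to zero. A loss that sums over the same settings attains fidelity tending to one from a single shot per setting. Changing the distance does not help: the bound persists, up to polynomial factors, for arbitrary slice losses when the search is over states with polynomially many bits per amplitude. For max-aggregated losses of polynomial capacity, which include both cases, the threshold $2^N$ is optimal up to polynomial factors. The proof uses no convexity. It represents the estimator as a decision list and applies a random restriction.

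## 1 Introduction

Let $\mathbb S_d$ denote the unit sphere of $\mathbb C^d$. Suppose that an unknown $u_\star\in\mathbb S_d$ is observed through independent records $q^\tau$, and that $\phi_\tau(u,q^\tau)$ measures how badly a candidate $u$ fits one record. A rank-one factored method must combine these numbers into a single loss. Two choices are

$$\sum_\tau\phi_\tau(u,q^\tau)\qquad\text{and}\qquad\max_\tau\phi_\tau(u,q^\tau).$$

In pure-state tomography, $\tau$ is a measurement setting, $q^\tau$ is its histogram of outcomes, and $p^\tau(u)$ is the distribution predicted by $u$. For settings that read half of the qubits, Kajisa [1] introduced the max-sliced loss

$$L(u)=\max_\tau\|p^\tau(u)-q^\tau\|_1 .$$

That paper proves that $L$ has no spurious local minimum where the maximizing setting is unique. It also proves that, with exact data, the global minimizer is the truth for almost every $u_\star$. Its four-qubit experiments attribute the disappearance of traps to the maximum, and show a small loss of accuracy with finite shots.

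We ask how far the guarantee for the global minimizer extends to finite shots. The answer cannot come from a lack of information in the data, because one shot per setting turns out to be enough. The obstruction is that a maximum is insensitive to records below its current level. There are about $12^N$ settings, and we show that a max-aggregated estimator cannot use their number to compensate for a weak signal in each one.

**Theorem 1.1 (Main theorem, informal).** *Take $R$ shots of a Haar-random $2N$-qubit pure state in each $N$-qubit Pauli setting, and let $N\to\infty$. The global minimizer of $L$, with ties broken by a fixed order, has vanishing fidelity if $R\ll 2^N/N^6$. Up to polynomial factors, the same holds for every max-aggregated loss of polynomial capacity (Definition 2.2). There is an explicit slice loss whose maximum recovers the state for $R\gg N^22^N$ and whose sum recovers it for $R=1$.*

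The gap also persists with abundant data. For large $N$ and then large $R$, with probability at least $0.98$, the infidelity of the minimizer of $L$ exceeds that of least squares on the histograms by a factor of at least $c\,3^N/N^8$.

**Remark 1.2 (Related work: tomography).** Generic uniqueness from half-body marginals is due to Zhang, Shi and Zhang [2]. Yu et al. [3] prove power-law stability for states determined among all states by their marginals. Grewal et al. [4] give nearly optimal pure-state tomography when Pauli measurements may read every qubit. These results do not concern a particular way of aggregating settings. Our one-shot estimator is a spectral method in the tradition of [5], with the low-weight strings removed.

**Remark 1.3 (Related work: maxima and decision lists).** For linear regression with noise whose support has a sharp boundary, the estimator minimizing the largest residual is analyzed in [6, 7]. Its weakness under other noise is noted in [7]. For convex programs, the optimum is supported by a number of constraints bounded in terms of the dimension [8]. This fails for nonconvex programs, where deleting an inactive constraint can create a better optimum far away.

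Our substitute, Lemma A.3, adapts the count of useful rules in a restricted decision list by Lovett, Wu and Zhang [9], an encoding argument in the style of Razborov [10]. We turn that count into a bound on how much an estimator can reveal about a parameter. Lemma A.2 is the classical double-sample argument [11], and Lemma B.1 is an instance of the iterated noncommutative Khintchine method [12].

## 2 Preliminaries

### 2.1 Tomography on $2N$ qubits with finite shots

Put $m=2^N$ and $d=m^2$. A *setting*, or *slice*, $\tau=(S,b)$ consists of a set $S$ of $N$ qubits and axes $b\in\{x,y,z\}^S$. The number of settings is

$$K=\binom{2N}{N}3^N,\qquad \frac{12^N}{2N+1}\le K\le 12^N .$$

For $T\subseteq S$, let $P_{b,T}=\bigotimes_{i\in T}\sigma^{b_i}$, extended by the identity. For $k\in\{0,1\}^S$, put $k\cdot T=\sum_{i\in T}k_i$ and

$$\Pi^\tau_k=\frac1m\sum_{T\subseteq S}(-1)^{k\cdot T}P_{b,T},\qquad p^\tau_k(u)=u^\dagger\Pi^\tau_ku .$$

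For fixed $\tau$, these are $m$ orthogonal projectors of rank $m$. We write $|P|$ for the weight of a Pauli string and $F(u,v)=|u^\dagger v|^2$ for the fidelity.

**Assumption 2.1 (Sampling model).** The truth $u_\star$ is uniform on $\mathbb S_d$. Given $u_\star$, the records $q^\tau$ are independent, and $q^\tau$ is the empirical distribution of $R$ draws from $p^\tau(u_\star)$.

The finite set of possible records is denoted by $\mathcal X$. The symbols $c,C$ stand for positive absolute constants, and $N$ always exceeds a sufficiently large absolute constant. Unless stated otherwise, probabilities refer to both the truth and the data.

### 2.2 Max-aggregated loss functions

**Definition 2.2 (Estimator and capacity).** Before seeing the data, fix a totally ordered set $U\subseteq\mathbb S_d$ and functions $\phi_\tau:U\times\mathcal X\to[-\infty,\infty]$. The *max-aggregated estimator* $\hat u$ is the first global minimizer in $U$ of $\max_\tau\phi_\tau(u,q^\tau)$, which is assumed to exist.

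For a candidate and a level $h=(u,t)$, put

$$V_h^\tau=\{x:\phi_\tau(u,x)>t\},\qquad V_h=\{(\tau,x):x\in V^\tau_h\}.$$

Let $\Gamma$ be the largest number of distinct subsets that the sets $V_h$ cut out of a collection of at most $2K$ pairs $(\tau,x)$. The *capacity* is $\kappa=\max\{N,d^{-1}\log\Gamma\}$.

For continuous losses on $\mathbb S_d$, the lexicographic order of real coordinates always gives a first minimizer. The order does not affect the fidelity when the minimizer is unique up to a phase.

**Definition 2.3 (Filtered score).** For $\tau=(S,b)$, let

$$W^\tau_k=m\sum_{\substack{T\subseteq S\\ |T|\ge0.45N}}(-1)^{k\cdot T}P_{b,T},\qquad s_\tau(u)=\sum_kq^\tau_k\,u^\dagger W^\tau_ku .$$

Thus $s_\tau$ correlates the predicted and observed expectations of the heavier strings in a slice. The corresponding slice loss is $-s_\tau$.

## 3 Main result and sketch of its proof

We first record that the capacity is small in the cases of interest.

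**Lemma 3.1.** *On $U=\mathbb S_d$, both $L$ and $\max_\tau(-s_\tau)$ have capacity at most $CN$. If $|U|\le2^{Bd}$, then arbitrary slice losses have capacity at most $C(N+B)$.*

The second statement covers likelihoods, Hellinger and Wasserstein distances, and any weights or penalties fixed in advance, at a precision of $B$ bits per amplitude.

**Theorem 3.2 (Shot lower bound).** *Under Assumption 2.1, let $\hat u$ be a max-aggregated estimator of capacity $\kappa$. For every $R\ge1$,*

$$\mathbb E F(\hat u,u_\star)\le C\kappa N^2\sqrt{R/2^N}.$$

*Moreover, with probability at least $0.99$,*

$$1-F(\hat u,u_\star)\ge c\min\Bigl\{1,\frac{2^N}{\kappa^2N^4R}\Bigr\}.$$

**Theorem 3.3 (Upper bounds).** *Under Assumption 2.1, let $\hat u$ be any global minimizer on $\mathbb S_d$ of the indicated loss, and write $F=F(\hat u,u_\star)$.*

*(a) For $-\sum_\tau s_\tau$ and every $R\ge1$, we have $\mathbb E(1-F)\le Ce^{-cN}$.*

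*(b) For $\max_\tau(-s_\tau)$, we have $\mathbb E(1-F)\le CN\sqrt{2^N/R}+Ce^{-cN}$.*

*(c) For $L$, we have $\mathbb E(1-F)\le C\sqrt{N4^N/R}+Ce^{-cN}$.*

*(d) For $\sum_\tau\|p^\tau(u)-q^\tau\|_2^2$ and $R$ sufficiently large depending on $N$, we have $1-F\le CN^2(2/3)^N/R$ with probability at least $0.99$.*

The loss in (a) is a Hermitian form on the sphere, so all its local minima are global. Combining the three statements gives the following.

**Corollary 3.4.** *Under Assumption 2.1, with ties broken as in Definition 2.2:*

1. *The minimizer of $L$ has expected fidelity tending to zero if $R=o(2^N/N^6)$.*
2. *Among max-aggregated estimators of capacity $N^{O(1)}$, the least number of shots per setting giving expected fidelity tending to one is $2^N$, up to polynomial factors.*
3. *For $R$ sufficiently large depending on $N$, with probability at least $0.98$, the minimizer of $L$ has at least $c\,3^N/N^8$ times the infidelity of the estimator in Theorem 3.3(d).*

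### 3.1 Sketch of the proof of Theorem 3.2

Appendix A gives the details of the following four steps.

*Step 1: each record is weakly informative.* Write $u_\star=\sqrt{1-\varepsilon^2}\,\psi_0+\varepsilon\theta$, with $\psi_0,\theta$ orthonormal, and regard $\psi_0$ as known. After a negligible modification, the law of each record is within a factor $1\pm\eta$ of its law under $\psi_0$, where $\eta\asymp N\varepsilon\sqrt{R/m}$.

*Step 2: the optimum is rarely violated.* Let $\hat h$ consist of the minimizer and the minimum value. On fresh data, only $O(\log\Gamma)$ slices would exceed that value at that minimizer, in expectation.

*Step 3: random restriction.* By Step 1, all but a random fraction $\eta$ of the records can be generated without knowing $\theta$. Each remaining record can be selected from $O(\log K)$ candidates that are also generated without knowing $\theta$. Together with Step 2, a counting inequality shows that these selections transmit only $O(1+\eta\log K\,(1+\log\Gamma))$ units of information to $\hat h$.

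*Step 4: from information to fidelity.* A constant overlap with a random direction $\theta$ requires order $d$ units. As $\log\Gamma\le\kappa d$, this is impossible when $\eta\kappa N$ is small.

## 4 Algorithms

The subgradient method of [1] need not return a global minimizer, so it requires a separate bound.

A *worst-slice method* repeatedly chooses a point $u_j$ and receives the index and record of the slice maximizing $\phi_\tau(u_j,q^\tau)$. Ties between slices are broken in a fixed order. Its choices and its output may depend arbitrarily on earlier answers and on independent randomness. This includes the Polyak method with momentum of [1], started at a random point.

**Proposition 4.1.** *Under Assumption 2.1, suppose $R\le c\,2^N/N^2$. For arbitrary slice losses, the output of any worst-slice method with $J\ge1$ steps satisfies*

$$\mathbb EF(\hat u,u_\star)\le \frac{CN^3RJ}{8^N}+\frac C{4^N}.$$

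With one shot per setting, such a method therefore needs $\Omega(8^N/N^3)$ steps to reach constant expected fidelity. The estimator of Theorem 3.3(a) needs one pass over the data and one eigenvector computation.

## 5 Discussion

For random states, the exact-data guarantee of [1] cannot be extended to subexponentially many shots per setting. Within polynomial capacity, no other slice loss repairs this while the maximum is retained. The score $s_\tau$ isolates the cause, since the same score needs one shot under a sum and about $2^N$ shots under a maximum.

The exponent is optimal for the class, but we have not determined it for $L$ itself. The threshold for $L$ lies between $2^N/N^6$ and $N4^N$. The lower bound counts shots per setting, so it leaves open savings in total shots from measuring fewer settings. It applies to the first stage of the two-stage scheme in [1], in the forms stated above, but not to the subsequent least-squares stage. All results are for large $N$ and make no numerical prediction for four qubits.

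## Appendix A. Proof of the lower bounds

### A.1 Preliminaries

We use the sign-pattern theorem [13, Theorem 6.2.1]: $s$ real polynomials of degree at most $D$ in $r$ variables, $s\ge r\ge2$, realize at most $(50Ds/r)^r$ vectors in $\{-,0,+\}^s$.

Let $g$ be a complex Gaussian vector with covariance $I/d$, so that $\psi=g/\|g\|$ is uniform. For traceless Hermitian $A$, the variable $d\,g^\dagger Ag$ is a sum of independent centered exponentials weighted by the eigenvalues of $A$. Bernstein's inequality and $\mathbb P(\|g\|^2<1/2)\le e^{-d/8}$ give

$$|\psi^\dagger A\psi|\le \frac Cd\bigl(\sqrt N\|A\|_F+N\|A\|\bigr)\tag{1}$$

except with probability $3e^{-10N}$. Apply this to the $Km\le24^N$ matrices $\Pi^\tau_k-I/m$. Except with probability $1/K$, the vector $\psi$ is *flat*, meaning that

$$|mp^\tau_k(\psi)-1|\le C\sqrt{N/m}\qquad\text{for all }\tau,k.$$

### A.2 Proof of Lemma 3.1

Fix $2K$ pairs $(\tau,x)$. The $2Km$ quadratics $p^\tau_k(u)-x_k$, in $2d$ real variables, have at most $e^{CdN}$ sign vectors. Once their signs are fixed, each $\|p^\tau(u)-x\|_1-t$ is a fixed quadratic in $(u,t)$. A second application of the sign-pattern theorem gives $\Gamma\le e^{CdN}$ for $L$. For $-s_\tau$, one application suffices.

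For arbitrary losses and fixed $u$, varying $t$ cuts out at most $2K+1$ subsets. Hence $\Gamma\le(2K+1)|U|$. ∎

### A.3 Proof of the main theorem

#### Step 1: each record is weakly informative

Fix $0<\varepsilon\le1$. Draw a uniformly random orthonormal pair $(\psi_0,\theta)$ and put

$$u_\star=\sqrt{1-\varepsilon^2}\,\psi_0+\varepsilon\theta .$$

This vector is uniform by unitary invariance. Let $\mu_0^\tau$ be the law of $q^\tau$ when the state is $\psi_0$.

**Lemma A.1 (Comparison model).** *For a suitable absolute constant $C_1$, suppose $\eta=C_1N\varepsilon\sqrt{R/m}\le1/2$. There are laws $\mu_\theta^\tau$, depending on $(\psi_0,\theta)$, such that*

$$(1-\eta)\mu^\tau_0\le\mu^\tau_\theta\le(1+\eta)\mu^\tau_0.\tag{2}$$

*Drawing the records independently from these laws changes the joint law of $(\psi_0,\theta,q)$ by at most $C/K$ in total variation.*

*Proof.* Put $\psi_\pm=(\psi_0\pm\theta)/\sqrt2$. If one of $\psi_0,\theta,\psi_+,\psi_-$ is not flat, set $\mu^\tau_\theta=\mu^\tau_0$. This happens with probability at most $4/K$.

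Otherwise, fix $\tau$ and omit it from the notation. We have

$$p_k(u_\star)-p_k(\psi_0)=\varepsilon^2\bigl(p_k(\theta)-p_k(\psi_0)\bigr)+\varepsilon\sqrt{1-\varepsilon^2}\bigl(p_k(\psi_+)-p_k(\psi_-)\bigr).$$

Flatness therefore gives $|\log(p_k(u_\star)/p_k(\psi_0))|\le a:=C\varepsilon\sqrt{N/m}$.

Let $\mu_\star$ be the true law of the record. Under either $\mu_\star$ or $\mu_0$, the variable $\log(\mu_\star/\mu_0)$ is a sum of $R$ independent terms in $[-a,a]$. Their means have modulus at most $Ca^2$, since relative entropy is bounded by $\chi^2$-divergence. By Hoeffding's inequality, the sum has modulus at most $CRa^2+Ca\sqrt{RN}$ except with probability $K^{-2}$. For $C_1$ large, this bound is at most $\eta/4$.

Let $G=\{x:|\log(\mu_\star(x)/\mu_0(x))|\le\eta/4\}$ and define

$$\mu_\theta=\mu_0(G)\,\mu_\star(\,\cdot\mid G)+\mu_0(\,\cdot\cap G^c).$$

Its density with respect to $\mu_0$ lies in $[e^{-\eta/2},e^{\eta/2}]$, which proves (2). Both $\mu_\theta$ and $\mu_\star$ are within $K^{-2}$ of $\mu_\star(\cdot\mid G)$ in total variation. Summing over the $K$ settings finishes the proof. ∎

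#### Step 2: the optimum is rarely violated

Write $\hat h=(\hat u,\hat t)$, where $\hat t$ is the minimum value of the loss.

**Lemma A.2.** *If the records are independent with any laws $\mu^\tau$, then*

$$\mathbb E\sum_\tau\mu^\tau(V_{\hat h}^\tau)\le\log_2\Gamma+2 .$$

*Proof.* Let $q'$ be an independent copy of the data, and let $Y$ count the slices with $q'^\tau\in V^\tau_{\hat h}$. The left side equals $\mathbb EY$.

Condition on the unordered pairs $\{q^\tau,q'^\tau\}$. Their orders are determined by independent fair coins. The sets $V_h$ have at most $\Gamma$ traces on these records. A fixed trace avoids every $q^\tau$ and contains at least $y$ of the $q'^\tau$ with probability at most $2^{-y}$. Since $V_{\hat h}$ avoids the data, $\mathbb P(Y\ge y)\le\min\{1,\Gamma2^{-y}\}$. Sum over integers $y\ge1$. ∎

#### Step 3: random restriction

The next lemma does not involve quantum states.

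**Lemma A.3 (Information bound for a maximum).** *Let $\theta$ be a random parameter. Given $\theta$, let the records be independent with laws satisfying (2), where the $\mu_0^\tau$ are fixed and $0<\eta\le1/2$. Suppose that $0\le f(u,\theta)\le K$ and $\mathbb E_\theta e^{f(u,\theta)}\le2$ for every $u\in U$. Then*

$$\mathbb Ef(\hat u,\theta)\le3+16\eta\log K\,(\log_2\Gamma+2).$$

*Proof.* Let $\mathcal L$ be the finite set of values of $\hat h$ over all possible data. Order it first by $t$ and then by $u$. By Definition 2.2, $\hat h$ is the first $h\in\mathcal L$ for which $V_h$ is disjoint from $\{(\tau,q^\tau)\}_\tau$. This is the decision list.

*Generating the data.* Put $s=2\log K$. Independently of $\theta$, declare each slice *free* with probability $\eta$, and let $\mathcal F$ be the set of free slices.

- For each $\tau\notin\mathcal F$, draw $q^\tau$ from $\mu_0^\tau$. Let $\mathcal B$ be the set of these pairs $(\tau,q^\tau)$.
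- For each $\tau\in\mathcal F$, draw a Poisson number, with mean $2s$, of independent candidates $x$ from $\mu_0^\tau$. Let $\mathcal E$ be the set of these pairs $(\tau,x)$.

The triple $(\mathcal F,\mathcal B,\mathcal E)$ is independent of $\theta$. By (2),

$$\nu^\tau_\theta=\frac{\mu_\theta^\tau-(1-\eta)\mu_0^\tau}{\eta}$$

is a probability distribution bounded by $2\mu_0^\tau$. Accept each candidate $x$ with probability $\nu^\tau_\theta(x)/(2\mu_0^\tau(x))$. For a free slice, take $q^\tau$ to be the first accepted candidate. If there is none, draw it afresh from $\nu^\tau_\theta$.

Given $\theta$, the resulting records are independent with laws $\mu^\tau_\theta$. The number of accepted candidates in a free slice is Poisson with mean $s$. Hence the event $\mathcal G$ that every free slice has one satisfies $\mathbb P(\mathcal G^c)\le Ke^{-s}=1/K$.

*Counting possible outputs.* Call $h\in\mathcal L$ *admissible* if $V_h\cap\mathcal B=\emptyset$ and, for every earlier $h'$, the set $V_{h'}$ meets $\mathcal B\cup(\mathcal E\setminus V_h)$. Admissibility does not involve $\theta$. On $\mathcal G$, the data contain $\mathcal B$ and are contained in $\mathcal B\cup(\mathcal E\setminus V_{\hat h})$, so $\hat h$ is admissible.

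Condition on $(\mathcal F,\mathcal B)$ and define

$$\omega(h)=2s\sum_{\tau\in\mathcal F}\mu^\tau_0(V^\tau_h).$$

The event $\mathcal E\cap V_h=\emptyset$ has probability $e^{-\omega(h)}$. It is independent of the admissibility of $h$, because a Poisson process has independent restrictions to $V_h$ and its complement.

If both events occur, then $h$ is the first element of $\mathcal L$ whose set $V_h$ avoids $\mathcal B\cup\mathcal E$. At most one $h$ has this property. Summing the probabilities gives

$$\mathbb E\sum_{h\text{ admissible}}e^{-\omega(h)}\le1.\tag{3}$$

By (3) and the independence of $\theta$ from $(\mathcal F,\mathcal B,\mathcal E)$,

$$\mathbb E\bigl[\mathbf 1_{\mathcal G}\,e^{f(\hat u,\theta)-\omega(\hat h)}\bigr]\le\mathbb E\sum_{h=(u,t)\text{ admissible}}e^{f(u,\theta)-\omega(h)}\le2 .$$

Using $x\le e^x$ on $\mathcal G$ and $f\le K$ on $\mathcal G^c$, we obtain $\mathbb Ef(\hat u,\theta)\le3+\mathbb E\omega(\hat h)$.

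*Bounding the cost.* Conditional on $\theta$ and all records, the slice $\tau$ is free with probability

$$1-(1-\eta)\frac{\mu_0^\tau(q^\tau)}{\mu_\theta^\tau(q^\tau)}\le1-\frac{1-\eta}{1+\eta}\le2\eta .$$

This conditioning fixes $\hat h$. Since $\mu_0^\tau\le2\mu_\theta^\tau$,

$$\mathbb E\omega(\hat h)\le8s\eta\,\mathbb E\sum_\tau\mu_\theta^\tau(V^\tau_{\hat h}).$$

Apply Lemma A.2 conditionally on $\theta$. ∎

#### Step 4: from information to fidelity

*Proof of Theorem 3.2.* Condition on $\psi_0$. For each $u$, choose a unit vector $w(u)\perp\psi_0$ such that $u\in\operatorname{span}\{\psi_0,w(u)\}$. Put $X(u)=|w(u)^\dagger\theta|^2$. Projecting $u_\star$ onto this span shows that

$$1-F(u,u_\star)\ge\varepsilon^2\bigl(1-X(u)\bigr).\tag{4}$$

For fixed $u$, the variable $X(u)$ has law $\mathrm{Beta}(1,d-2)$, so its $j$th moment is at most $j!/(d-1)^j$. Thus

$$f(u,\theta)=\tfrac{d-1}2X(u)\tag{5}$$

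satisfies the hypotheses of Lemma A.3. Apply that lemma in the comparison model, average over $\psi_0$, and return to the true model by Lemma A.1. As $\log K\le CN$ and $\log\Gamma\le\kappa d$,

$$\mathbb EX(\hat u)\le \frac Cd+C\kappa N^2\varepsilon\sqrt{R/m}.\tag{6}$$

If $\eta>1/2$, then (6) holds trivially after enlarging $C$.

Taking $\varepsilon=1$ in (4) and (6) proves the first assertion. For the second, take

$$\varepsilon=\min\Bigl\{1,\frac{c\sqrt{m/R}}{\kappa N^2}\Bigr\}$$

with $c$ small enough that (6) is at most $1/200$. Markov's inequality gives $X(\hat u)\le1/2$ with probability at least $0.99$, and (4) concludes. ∎

### A.4 Proof of Proposition 4.1

Use the comparison model with $\varepsilon=1$. Fix $\psi_0$, $\theta$ and the method's own randomness.

The data sets producing a given transcript form a product $\prod_\tau A_\tau$. Indeed, the records of the reported slices are specified, and every other record must lose each of the $J$ comparisons. These products partition the data space. For the random transcript, put

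$$r_\tau=\frac{\mu_0^\tau(A_\tau)}{\mu_\theta^\tau(A_\tau)},\qquad a_\tau=1-\mu^\tau_\theta(A_\tau).$$

Summing the measure $\mu_0^\tau\otimes\bigotimes_{\tau'\ne\tau}\mu_\theta^{\tau'}$ over the partition gives $\mathbb Er_\tau=1$. By (2), $r_\tau\ge2/3$ and

$$|r_\tau-1|\le2\eta\,\frac{\min\{a_\tau,1-a_\tau\}}{1-a_\tau}\le4\eta a_\tau .$$

For $r\ge2/3$ we have $-\log r\le1-r+(r-1)^2$. The relative entropy of the transcript under $\mu_\theta$ with respect to its law under $\mu_0$ is therefore

$$\sum_\tau\mathbb E[-\log r_\tau]\le16\eta^2\,\mathbb E\sum_\tau a_\tau .$$

Fix a sequence of $J$ slices and condition on their records. The probability that it is the reported sequence is at most $\exp(J-\sum_\tau a_\tau)$, with $a_\tau$ computed from that transcript. A union bound gives $\mathbb P(\sum_\tau a_\tau>y)\le K^Je^{J-y}$. Hence the relative entropy is at most $C\eta^2JN$.

Now let $\theta$ vary. Apply the entropy inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f$ to the joint law of $\theta$ and the transcript. Take $f$ from (5), and let $\mu'$ generate the records from $\mu_0$ independently of $\theta$. This gives $\mathbb EX(\hat u)\le C(\eta^2JN+1)/d$. The proposition follows from (4) and Lemma A.1. ∎

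## Appendix B. Proof of the upper bounds

### B.1 Preliminaries

We use two matrix inequalities [14, Theorems 4.1.1 and 6.1.1]. A centered Gaussian $d_1\times d_2$ matrix satisfies

$$\mathbb E\|Z\|^2\le C\log(d_1+d_2)\max\{\|\mathbb EZZ^\dagger\|,\|\mathbb EZ^\dagger Z\|\}.\tag{7}$$

Independent centered Hermitian $d\times d$ matrices with $\|Z_i\|\le a$ satisfy

$$\mathbb E\Bigl\|\sum_iZ_i\Bigr\|\le C\Bigl\|\sum_i\mathbb EZ_i^2\Bigr\|^{1/2}\sqrt{\log d}+Ca\log d.\tag{8}$$

For Pauli strings, define $\chi(P,Q)=\pm1$ by $QPQ=\chi(P,Q)P$. Put $Y=(\sigma^y)^{\otimes2N}$ and $\tilde x=Y\bar x$. Given real coefficients $\alpha_P$, let

$$\beta_Q=\frac1d\sum_P\chi(P,Q)\alpha_P,\qquad\gamma_Q=\frac1d\sum_P(-1)^{|P|}\chi(P,Q)\alpha_P .$$

Any two of $\alpha,\beta,\gamma$ are related by an orthogonal matrix with entries $\pm1/d$, as one checks qubit by qubit. Evaluation on Pauli strings $A$ proves

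$$\sum_P\alpha_P\operatorname{tr}(PA)P=\sum_Q\beta_QQAQ=\sum_Q\gamma_QQ\,YA^{\mathsf T}Y\,Q .$$

Taking $A=wz^\dagger$ gives three expansions of one form, one for each pairing of its arguments:

$$\begin{aligned}\Theta(x,y,z,w)&=\sum_P\alpha_P(x^\dagger Py)(z^\dagger Pw)\\&=\sum_Q\beta_Q(x^\dagger Qw)(z^\dagger Qy)=\sum_Q\gamma_Q(x^\dagger Q\tilde z)(\tilde w^\dagger Qy).\end{aligned}\tag{9}$$

**Lemma B.1.** *Suppose $\|\alpha\|_\infty$, $\|\beta\|_\infty$, $\|\gamma\|_\infty$ and $\|\alpha\|_2/\sqrt d$ are at most $\delta$. Insert the same uniform vector $\psi$ into any two arguments of $\Theta$. The form in the remaining two arguments has expected operator norm at most $CN\delta$.*

*Proof.* Let $Z(g_1,g_2)$ be the matrix of the form obtained by inserting $g_1,g_2$ into the chosen arguments. It is real-bilinear. The mean of $Z(\psi,\psi)$ has norm $|\alpha_I|$, $|\beta_I|$ or zero.

Let $g,g'$ be independent complex Gaussian vectors of covariance $I/d$, with $\psi=g/\|g\|$. Then $\mathbb E[Z(g,g)\mid\psi]=Z(\psi,\psi)$. The vectors $g_{1,2}=(g\pm g')/\sqrt2$ are again independent, and

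$$Z(g,g)-Z(g',g')=Z(g_1,g_2)+Z(g_2,g_1).$$

By Jensen's inequality it suffices to bound $\mathbb E\|Z(g_1,g_2)\|$.

Condition on $g_1$. For either free argument, use the expansion in (9) that pairs it with $g_1$, and call its coefficients $\zeta_Q$. Sum over an orthonormal basis in the other free argument and average over $g_2$. The cross terms vanish because $\operatorname{tr}(QQ')=0$ for $Q\ne Q'$. The corresponding variance in (7) is therefore $\|A\|^2$, where $A$ has columns $\zeta_QQg_1$ or $\zeta_QQ\tilde g_1$.

This Gaussian matrix satisfies $\mathbb EAA^\dagger=\|\zeta\|_2^2I/d$ and $\mathbb EA^\dagger A=\operatorname{diag}(\zeta_Q^2)$. Applying (7) to $Z$ and then to $A$ gives $\mathbb E\|Z(g_1,g_2)\|^2\le CN^2\delta^2$. ∎

### B.2 The score of a typical state

Choose $\tau=(S,b)$ and then $T\subseteq S$ uniformly. Let $\pi_P$ be the probability that $P_{b,T}=P$ and $|T|\ge0.45N$. For a state $\psi$, put

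$$H=\frac1K\sum_{\tau,k}p_k^\tau(\psi)W_k^\tau=d\sum_P\pi_P(\psi^\dagger P\psi)P .$$

Below, $\delta$ denotes a quantity of the form $Ce^{-cN}$, which may change between occurrences.

**Lemma B.2.** *With probability at least $1-\delta$, a uniform $\psi$ is flat and has the following properties.*

*(i) For every unit $u$, we have $u^\dagger Hu\le\frac23+\frac13F(u,\psi)+\delta$.*

*(ii) For every unit $v\perp\psi$, we have $d\sum_P\pi_P(2\operatorname{Re}v^\dagger P\psi)^2\ge\frac12$.*

*(iii) For every $\tau$, we have $\max_k|\psi^\dagger W_k^\tau\psi|\le C\sqrt{Nm}$ and $\sum_kp^\tau_k(\psi)\,\psi^\dagger W^\tau_k\psi\ge1-\delta$.*

*Proof.* Take $\alpha=d\pi$ in (9). The coefficient $\pi_P$ depends only on the weight. For $0.45N\le j\le N$, the entropy estimate for binomial coefficients gives $3^j\binom{2N}j\ge2^{2.2N}$. Hence

$$\|\alpha\|_2^2/d\le\|\alpha\|_\infty\le2^{-0.2N}.$$

The cutoff on $|T|$ removes probability $\rho\le e^{-N/200}$. Without the cutoff, averaging over $T$ and $b$ would give $\beta_Q=\mathbb E_S3^{-|S\cap\operatorname{supp}Q|}$ and $0\le\gamma_Q\le(2/3)^N$. The first expectation is the mean product of $|Q|$ numbers drawn without replacement from $N$ copies of $1/3$ and $N$ copies of $1$. By Maclaurin's inequality it is at most $(2/3)^{|Q|}$. With the cutoff, therefore,

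$$\beta_I=1-\rho,\qquad|\beta_Q|\le(2/3)^{|Q|}+\rho,\qquad\|\gamma\|_\infty\le\delta .$$

Let $\Theta_0$ be the part of the $\beta$-expansion with $|Q|\le N/20$. The entropy estimate shows that it has at most $\sqrt m$ terms. Subtracting it changes each $\alpha_P$ and $\gamma_Q$ by at most $\sqrt m/d$ and does not increase the common Euclidean norm of the coefficients. Thus Lemma B.1 applies to $\Theta-\Theta_0$. By Markov's inequality, with probability $1-\delta$ we may replace $\Theta$ by $\Theta_0$, with error $\delta$, whenever two arguments equal $\psi$ and the others are unit vectors.

By (1), we may also assume that $|\psi^\dagger P\psi|\le C\sqrt N/m$ for every $P\ne I$. The Gram matrix of the vectors $Q\psi$ with $|Q|\le N/20$ is then within $C\sqrt{N/m}$ of the identity. Consequently

$$\sum_{|Q|\le N/20}|u^\dagger Q\psi|^2\le1+\delta\qquad(u\in\mathbb S_d).$$

Now $u^\dagger Hu=\Theta(u,u,\psi,\psi)$, and

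$$\Theta_0(u,u,\psi,\psi)=\sum_{|Q|\le N/20}\beta_Q|u^\dagger Q\psi|^2\le F(u,\psi)+\tfrac23\bigl(1-F(u,\psi)\bigr)+\delta .$$

This proves (i).

The expression in (ii) equals $2\Theta(v,\psi,\psi,v)+2\operatorname{Re}\Theta(v,\psi,v,\psi)$. The same estimates give

$$\Theta_0(v,\psi,\psi,v)=\sum_{|Q|\le N/20}\beta_Q(v^\dagger Qv)(\psi^\dagger Q\psi)\ge1-\delta,$$

$$|\Theta_0(v,\psi,v,\psi)|\le\sum_{0<|Q|\le N/20}|\beta_Q|\,|v^\dagger Q\psi|^2\le\tfrac23+\delta .$$

This proves (ii).

The first part of (iii) follows from (1), since $W_k^\tau$ is traceless, $\|W_k^\tau\|\le m^2$ and $\|W^\tau_k\|_F^2\le m^5$.

For the second part, write $p_k^\tau(\psi)=G_k/G$. Here the $G_k=d\|\Pi^\tau_kg\|^2$ are independent Gamma variables of shape $m$, and $G=d\|g\|^2$. Put $z_k=(G_k-m)/\sqrt m$. Let $\Lambda$ be the orthogonal projector onto the span of the functions $k\mapsto(-1)^{k\cdot T}$ with $|T|\ge0.45N$. Then

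$$\sum_kp_k^\tau(\psi)\,\psi^\dagger W_k^\tau\psi=m^2\|\Lambda p^\tau(\psi)\|_2^2=\Bigl(\frac dG\Bigr)^2\frac{z^{\mathsf T}\Lambda z}m .$$

The $z_k$ are independent and centered, with variance one and fourth moment at most nine. So $z^{\mathsf T}\Lambda z/m$ has mean $1-\rho$ and variance at most $C/m$. It is a polynomial of degree four in Gaussian variables, and hypercontractivity gives $\|f\|_{20}\le19^2\|f\|_2$ for every such polynomial $f$. It therefore deviates from its mean by more than $m^{-1/4}$ with probability at most $Cm^{-5}$.

Since $Km^{-5}\le(3/8)^N$, a union bound covers all slices. Finally, $|G/d-1|\le m^{-1/2}$ except with probability $1/m$. ∎

### B.3 Proof of Theorem 3.3

Condition on a truth $\psi=u_\star$ satisfying Lemma B.2. The other truths have total probability at most $\delta$. By (i) and (iii),

$$1-F(u,\psi)\le3(1-u^\dagger Hu)+\delta,\qquad\psi^\dagger H\psi\ge1-\delta.\tag{10}$$

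Define

$$\hat H=\frac1K\sum_{\tau,k}q^\tau_kW^\tau_k,\qquad\Xi=\frac{m^2}K\sum_{\tau,k}\bigl(q_k^\tau-p^\tau_k(\psi)\bigr)\Pi_k^\tau .$$

Both $\hat H-H$ and $\Xi$ are averages of $KR$ independent centered matrices, one per shot. Before centering, an outcome $k$ contributes $A_k=W^\tau_k$ or $A_k=m^2\Pi^\tau_k$. In both cases $\|A_k\|\le m^2$ and $\sum_kA_k^2\preceq m^4I$. Flatness gives $p_k^\tau(\psi)\le2/m$, so (8) yields

$$\mathbb E\|\hat H-H\|+\mathbb E\|\Xi\|\le C\sqrt{\frac{Nm^3}{KR}}+\frac{CNm^2}{KR}\le CN\sqrt{\frac{(2/3)^N}R}.\tag{11}$$

*(a)* The estimator maximizes $u^\dagger\hat Hu$. Hence $\hat u^\dagger H\hat u\ge\psi^\dagger H\psi-2\|\hat H-H\|$. Apply (10) and (11).

*(b)* An average is at least a minimum, so

$$\hat u^\dagger\hat H\hat u\ge\min_\tau s_\tau(\hat u)\ge\min_\tau s_\tau(\psi).$$

By (iii), each $s_\tau(\psi)$ is an average of $R$ independent terms with mean at least $1-\delta$ and modulus at most $C\sqrt{Nm}$. Hoeffding's inequality and $\log K\le CN$ give

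$$\mathbb E\min_\tau s_\tau(\psi)\ge1-\delta-CN\sqrt{m/R}.$$

Apply (10) and (11).

*(c)* The formula for $H$ gives $u^\dagger Hu=K^{-1}\sum_{\tau,k}p_k^\tau(u)\,\psi^\dagger W_k^\tau\psi$. Optimality gives $\|p^\tau(\hat u)-p^\tau(\psi)\|_1\le2L(\psi)$ for every $\tau$. By (iii),

$$\hat u^\dagger H\hat u\ge1-\delta-C\sqrt{Nm}\,L(\psi).$$

Each $\|q^\tau-p^\tau(\psi)\|_1$ has mean at most $\sqrt{m/R}$ and changes by at most $2/R$ when one shot changes. The bounded-differences inequality gives $\mathbb EL(\psi)\le\sqrt{m/R}+C\sqrt{N/R}$. Apply (10).

*(d)* Put $\Delta_u=uu^\dagger-\psi\psi^\dagger$. By Parseval's identity in each slice,

$$D(u):=\frac{m^2}K\sum_\tau\|p^\tau(u)-p^\tau(\psi)\|_2^2\ge d\sum_P\pi_P\operatorname{tr}(P\Delta_u)^2 .$$

Up to a phase, $u=\cos t\,\psi+\sin t\,v$ with a unit $v\perp\psi$ and $0\le t\le\pi/2$. Then $\Delta_u=t(\psi v^\dagger+v\psi^\dagger)+O(t^2)$. By (ii), there is $t_0(N)>0$ such that $D(u)\ge\frac14(1-F(u,\psi))$ for $t\le t_0$.

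Almost every pure state of $2N$ qubits is determined among pure states by its $N$-qubit marginals [2, Theorem 1], and the distributions $p^\tau$ determine those marginals. By compactness, for almost every $\psi$ there is $D_0(\psi)>0$ with $D(u)\ge D_0(\psi)$ whenever $t\ge t_0$.

Least-squares optimality gives

$$D(\hat u)\le2\operatorname{tr}(\Xi\Delta_{\hat u})\le4\|\Xi\|\sqrt{1-F}.$$

By (11), $4\|\Xi\|<D_0(\psi)$ with probability tending to one as $R\to\infty$. On this event $t<t_0$, and hence $1-F\le256\|\Xi\|^2$. Markov's inequality applied to (11), followed by dominated convergence over $\psi$, proves (d). ∎
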